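# A Sharp Eigengap Threshold for the Worst-Case Size of Spectral Clustering Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural spectral clustering replaces the eigenvectors of a graph Laplacian by a network, in the hope that the network is much smaller than the data set. Shaham et al. (2018) showed that this hope fails on some inputs. We ask whether it is restored when each cluster has a large spectral gap, and we determine how large the gap must be.

For two clusters of equal size at distance $s$, let $\theta$ be the spectral gap of a cluster, times $s^2$, divided by the mean squared step of its affinity graph. If $\theta>1$ for both clusters, a ball classifies better than chance. If moreover the variance of each cluster in every direction is small compared with $s^2$, one linear neuron is almost perfect. For every $\theta<1$, in contrast, beating chance by a constant on all such $n$-point data sets requires VC dimension $\Omega(n)$. This holds in dimension $O(\log n)$, with Gaussian affinities, on densely sampled curves that spectral clustering separates without error.

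The same threshold governs $m$-dimensional manifolds. Above it, one neuron has error $O(1/m)$. Below it, the worst case requires VC dimension exponential in $m$, even for nearly flat tori of constant reach in dimension $m^4$.

## 1 Introduction

A clustering is most useful when it comes with a short rule for assigning points to clusters. For $k$-means the rule is a list of centroids. Spectral clustering can follow clusters of almost any shape, but its output is a table with one row per data point.

SpectralNet (Shaham et al., 2018) aims at the advantages of both, by training a network to output the bottom eigenvectors of the Laplacian. Its authors asked how large that network has to be. They proved that spectral clustering of $n$ points has VC dimension at least $n/10$, so the size must sometimes grow with $n$. They also expected data with geometric structure to admit much smaller networks.

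Their hard clusters are long thin trees, and their bound concerns exact reproduction of the labels. The theory of spectral clustering deals with different data: clusters that are far from each other and well connected internally, as measured by a spectral gap. The natural question is whether such data can be clustered, at least approximately, by a small network.

In this work we answer that question with a sharp threshold. The relevant quantity is the *gap ratio*
$$
\theta=\frac{(\text{spectral gap})\times(\text{distance between clusters})^2}{\text{mean squared step}} .
$$
When $\theta>1$, an elementary argument shows that the clusters have distinct centroids, and the decision rule of $k$-means works as soon as no direction carries much variance. Our main result is that the gap guarantees nothing more. For each $\theta<1$ and each model of VC dimension $o(n)$, there are data sets on which spectral clustering is perfect and the model is no better than a coin toss.

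We then prove the same threshold for smooth manifolds, with a lower bound exponential in the intrinsic dimension. Finally, we show that sufficiently fast growth of the *higher* eigenvalues does give small models, whatever the shape of the clusters.

## 2 Related work

Several methods learn spectral embeddings with networks, including SpectralNet, SpecNet2 (Chen et al., 2022) and the method of Ben-Ari et al. (2025). Mishne et al. (2019) and Li et al. (2023) bound the size of a network that approximates Laplacian eigenfunctions on a given manifold. Chen and Li (2026) give minimax rates for eigenpairs on unions of manifolds. The constants in these results depend on the manifold. We study whether a spectral gap controls that dependence.

Guarantees for spectral clustering typically assume an eigengap (Ng et al., 2002; Peng et al., 2015). Under such assumptions, clustering oracles label a vertex using sublinear time and memory (Gluch et al., 2021; Kapralov et al., 2026). Unlike a network, an oracle may query the graph at test time.

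Exponential lower bounds are known for learning smooth cuts on manifolds (Narayanan and Niyogi, 2009) and for robustly classifying separated sets (Li et al., 2022). Kiani et al. (2024) prove computational hardness on manifolds of bounded curvature. These results do not constrain the spectral gaps of the classes. Positive results in high dimension use more than a gap. For example, Li and Liu (2022) assume separated means, and Baliga (2026) assumes smoothness and bounded covariance under all Gaussian tilts. We know of no earlier sharp threshold for model size in terms of the gap.

Our proofs borrow several ideas.

- Applying the Poincaré inequality to coordinates is classical (Reilly, 1977; Linial et al., 1995). Its equality case, minimal immersions into spheres (Takahashi, 1966), guides both constructions.
- For point clouds we use the test vectors of Nilli (1991) and finitely dependent waves on trees, as in Csóka et al. (2015). Frankl and Maehara (1988) realized bounded-degree graphs geometrically in dimension $O(\log n)$.
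- For manifolds we use tori built from dense lattices, as Khot and Naor (2006) did for non-embeddability. We also use discrete Gaussians (Banaszczyk, 1993; Aharonov and Regev, 2005) and random projections of manifolds (Baraniuk and Wakin, 2009).
- Proposition 4.4 adapts the local-to-global correlation argument of Barak et al. (2011).

## 3 The gap ratio

### 3.1 Point clouds

A *data set* consists of disjoint sets $S,T\subset\mathbb R^d$ of $n/2$ points each, together with a symmetric nonnegative affinity matrix $W$ with zero diagonal. The affinity is *Gaussian* if $W_{ij}$ is proportional to $\exp(-\|x_i-x_j\|^2/2\sigma^2)$ for all $i\ne j$. We write $L$ for the unnormalized Laplacian of $W$, and $s$ for the smallest distance between a point of $S$ and a point of $T$.

For a cluster $A\in\{S,T\}$, let $0=\lambda_1(A)\le\lambda_2(A)\le\cdots$ be the eigenvalues of the Laplacian $L_A$ of the affinities inside $A$. Define
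$$
\mathcal E(A)=\frac1{|A|}\sum_{i,j\in A}W_{ij}\|x_i-x_j\|^2,
\qquad
\theta(A)=\frac{\lambda_2(A)\,s^2}{\mathcal E(A)} .
$$
The sum is over ordered pairs, and we assume it is positive. Multiplying $W$ by a constant does not change $\theta(A)$. If all degrees in $A$ are equal, then $\theta(A)=\gamma s^2/r^2$, where $\gamma$ is the spectral gap of the random walk on $A$ and $r^2$ is its mean squared step.

The data set is *$\varepsilon$-spread* if, for every unit vector $v$, the variance of $\langle v,x\rangle$ on each cluster is at most $\varepsilon s^2$. The *error* of a classifier $h:\mathbb R^d\to\{0,1\}$ is the fraction of the $n$ points at which $h$ differs from the indicator of $T$.

**Connection with SpectralNet.** Up to normalization, $\mathcal E(A)$ is the SpectralNet loss of the identity map on $A$, and $\lambda_2(A)$ is the least loss of a centered output of unit variance.

### 3.2 Manifolds

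Let $M_0,M_1\subset\mathbb R^d$ be smooth, closed, connected $m$-dimensional submanifolds at distance $s>0$. Let $\lambda(M_b)$ be the first nonzero Laplace–Beltrami eigenvalue of $M_b$. The diffusion generated by this operator has mean squared displacement $2m$ per unit time, so we set
$$
\theta(M_b)=\frac{\lambda(M_b)\,s^2}{2m}.
$$
The error of $h$ is the probability that $h(x)\neq b$, where $b$ is a fair bit and $x$ is uniform on $M_b$. Recall that the *reach* of a manifold is the largest $\tau$ such that every point at distance less than $\tau$ from it has a unique nearest point on it.

### 3.3 The size of a model

We measure a model by the VC dimension of the class $\mathcal H$ of classifiers it can express. This covers everything evaluated at test time, including any encoder or stored landmarks. Classes are assumed to satisfy the usual measurability conditions.

The class is fixed first. Its member may then be chosen with full knowledge of the data and of the true clusters. Our lower bounds therefore apply to every loss function and every training procedure.

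## 4 Theoretical analysis

### 4.1 Point clouds

**Theorem 4.1.**

1. *Let $\theta>1$. For any affinity, if $\theta(S)\ge\theta$, then some ball contains no point of $T$ and all but a fraction $1/(2\theta-1)$ of $S$. If also $\theta(T)\ge\theta$ and the data set is $\varepsilon$-spread, then the nearest-centroid rule has error at most $4\varepsilon\theta/(\theta-1)$.*

2. *Let $\theta,\varepsilon\in(0,1)$. There is a constant $C=C(\theta,\varepsilon)$ such that the following holds for infinitely many $n$, with some $d\le C\log n$. For every class $\mathcal H$ on $\mathbb R^d$ of VC dimension $V\ge1$, there is a data set of $n$ unit vectors with Gaussian affinity such that:*

   *(a) $\theta(S),\theta(T)\ge\theta$. The data set is $\varepsilon$-spread, $s\ge1$, and each cluster is connected by steps of length at most $\varepsilon$.*

   *(b) When $W$ is scaled to have largest entry $1$, all degrees are at most $4$, $\lambda_2(L)\le n^{-9}$ and $\lambda_3(L)\ge1/C$. The signs of the second eigenvector of $L$ give exactly the partition $S,T$.*

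   *(c) Every $h\in\mathcal H$ has error within $C\sqrt{V/n}$ of $1/2$.*

Thus, as $\varepsilon\to0$, the worst-case error of models of sublinear size jumps from $0$ to $1/2$ at $\theta=1$.

Part 1 is proved in Appendix A and part 2 in Appendix B. Here is the idea. The Poincaré inequality bounds the variance of a cluster by $s^2/2\theta$. Two independent random subsets of a high-dimensional unit sphere are hard to tell apart, and have variance about $1$ and $s^2\approx2$. They would sit at the threshold if they could be connected by short steps with almost no slack in that inequality.

To arrange this, we take a nearly Ramanujan cubic graph and map it to the sphere by a random wave whose frequency is near the edge of the spectrum. We draw each edge as a great-circle arc and sample the arcs densely. The wave is generated locally, so distant parts of the graph are independent. The clusters are two independent copies of this object, and a symmetrization argument shows that no small class distinguishes them.

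The theorem also describes what a small network produces before any rounding.

**Corollary 4.2.** *Fix $\theta,\varepsilon\in(0,1)$, and let $n,d$ be as in Theorem 4.1(2).*

1. *Suppose that an architecture can achieve error at most $0.49$ on every data set satisfying (a) and (b). If it is a ReLU network with $w$ weights and depth $\ell$, then $w\ell\log w=\Omega(n)$. If its weights are stored in $B$ bits, then $B=\Omega(n)$.*

2. *Let $\mathcal F$ be a class of real functions whose thresholds $\mathbf 1[f>t]$, for $f\in\mathcal F$ and $t\in\mathbb R$, have VC dimension $V\ge 1$. There is a data set satisfying (a) and (b) with the following property. If $y\in\mathbb R^n$ is a unit vector obtained by centering and rescaling the values of some $f\in\mathcal F$, and $v_2$ is the second unit eigenvector of $L$, then*
$$
\langle y,v_2\rangle^2\le C'\sqrt{V/n},
\qquad
y^\top Ly\ge\bigl(1-C'\sqrt{V/n}\bigr)\lambda_3(L),
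$$
*where $C'$ depends only on $\theta$ and $\varepsilon$.*

*Proof.*

1. Property (c) forces $V=\Omega(n)$. For ReLU networks $V=O(w\ell\log w)$ (Bartlett et al., 2019), and a class of at most $2^B$ functions has $V\le B$.

2. Apply the theorem to the thresholds, and put $\delta=2C\sqrt{V/n}$. Normalize $f$ to have mean $0$ and mean square $1$ on the data. By (c) and Chebyshev's inequality, the distribution functions of $f$ on $S$ and on $T$ differ at $t$ by at most $\min(\delta,2/t^2)$. Integrating over $t$, the two means differ by at most $4\sqrt{2\delta}$.

   Hence $\langle y,\chi\rangle^2\le8\delta$, where $\chi=(\mathbf 1_T-\mathbf 1_S)/\sqrt n$. Appendix B shows that $\|v_2-\chi\|^2=O(n^{-9})$ for a suitable sign of $v_2$. This gives the first inequality. The second follows because $y\perp\mathbf 1$. ∎

In other words, a small SpectralNet skips the second eigenvector, although its eigenvalue is almost zero and is separated from the third by a constant.

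Both rates in Theorem 4.1(2) are optimal. A lookup table has VC dimension $O(n)$. As for the dimension, inequality (1) in Appendix A shows that all but a fraction $\delta$ of $S$ lies in a ball of radius $s/\sqrt{2\theta\delta}$. A maximal $s$-separated subset of those points has at most $(1+\sqrt{2/(\theta\delta)})^d$ elements. The open balls of radius $s$ around them cover those points and miss $T$. So for fixed $\theta$ and $\delta$, a model of size $e^{O(d)}$ suffices, and a linear lower bound needs $d=\Omega(\log n)$.

### 4.2 Manifolds

The clusters above have many branch points, and one might hope that smoothness removes the difficulty. It does not move the threshold.

**Theorem 4.3.**

1. *Let $\theta>1$. If $\theta(M_0)\ge\theta$, then some ball misses $M_1$ and contains all but a fraction $1/(m(\sqrt\theta-1)^2)$ of the volume of $M_0$. If also $\theta(M_1)\ge\theta$, then the nearest-centroid rule has error at most $2/(m(\theta-1))$.*

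2. *Let $\theta\in(0,1)$ and $\delta>0$. There is $\tau=\tau(\theta)>0$ such that the following holds for all large $m$, with $d=m^4$. For every class $\mathcal H$ on $\mathbb R^d$ of VC dimension at most $\theta^{-m/5}$, there are embedded $m$-dimensional tori $M_0,M_1$ in the ball of radius $2$ such that:*

   *(a) $s\ge1$ and $\theta(M_0),\theta(M_1)\ge\theta$.*

   *(b) Each torus has reach at least $\tau$, and its induced metric is within a factor $1\pm1/m$ of a flat metric.*

   *(c) Every $h\in\mathcal H$ has error within $\delta$ of $1/2$.*

Part 2 is proved in Appendix C. The eigenfunctions of a flat torus are indexed by a lattice. A random lattice has exponentially many vectors that are barely longer than its shortest one, and they point evenly in all directions.

A random combination of the corresponding eigenfunctions therefore maps the torus almost isometrically to a thin neighborhood of a sphere, with almost no slack in the Poincaré inequality. Because there are so many frequencies, exponentially many samples of the image look like independent noise. A small admixture of higher frequencies keeps distant parts of the torus apart, which gives the bound on the reach.

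### 4.3 Higher eigenvalues

Both constructions use many eigenvalues just above the gap. When the spectrum grows quickly enough, a small model exists, with no assumption on the shape or the dimension. For a point cloud and $1\le j<|S|$, put
$$
\theta_j(S)=\lambda_{j+1}(S)\,s^2/\mathcal E(S),
$$
so that $\theta_1(S)=\theta(S)$.

**Proposition 4.4.** *Let $\delta\in(0,1)$ and suppose $\theta_j(S)>0$. There are at most $\lceil8j\log(1/\delta)\rceil$ points of $S$ whose open balls of radius $s$ miss $T$ and cover all but a fraction $\delta+\log(8j)/\theta_j(S)$ of $S$.*

The proof is in Appendix A.

## 5 Conclusions

We have located the point at which a spectral gap guarantees a small clustering model. Above it, the gap forces enough convexity for a ball or a hyperplane to work. Below it, the worst case needs size linear in the number of points for point clouds, and exponential in the intrinsic dimension for manifolds. An explanation of SpectralNet's success on non-convex clusters must therefore use more than the eigengap, the margin and smoothness. Proposition 4.4 gives one sufficient condition.

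Our lower bounds concern the worst case, and make no claim about any particular real data set. We leave open the boundary case $\theta=1$, and whether the manifold construction is possible in ambient dimension $O(m)$.

## Appendix A. Proofs of the upper bounds

**Proof of Theorem 4.1(1).** Let $c_A$ be the centroid of a cluster $A$, and let $v_A$ be the mean of $\|x-c_A\|^2$ over $A$. The variational characterization of $\lambda_2(A)$, applied to each coordinate, gives $\mathcal E(A)\ge2\lambda_2(A)v_A$. That is,
$$
v_A\le \frac{s^2}{2\theta(A)}. \tag{1}
$$
For $y\in T$, averaging $\|y-x\|^2\ge s^2$ over $x\in S$ gives $\|y-c_S\|^2\ge s^2-v_S$. So the open ball around $c_S$ of squared radius $s^2-v_S$ misses $T$. By Markov's inequality, the fraction of $S$ outside it is at most $v_S/(s^2-v_S)\le1/(2\theta-1)$.

Averaging over $y\in T$ as well gives
$$
\|c_S-c_T\|^2\ge s^2-v_S-v_T\ge s^2(1-1/\theta). \tag{2}
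$$
A point misclassified by the nearest-centroid rule deviates from its own centroid by at least $\|c_S-c_T\|/2$ along $c_S-c_T$. Chebyshev's inequality bounds the fraction of such points by $4\varepsilon\theta/(\theta-1)$. ∎

**Proof of Theorem 4.3(1).** The coordinate functions on an $m$-dimensional submanifold satisfy $\sum_i\|\nabla x_i\|^2=m$. The Poincaré inequality therefore bounds the total variance of $M_b$ by $m/\lambda(M_b)$, which is again (1). As above, the ball of radius $s/\sqrt2$ around the centroid $c_0$ of $M_0$ misses $M_1$.

On $M_0$, the function $\|x-c_0\|$ is $1$-Lipschitz. Its mean is at most $s/\sqrt{2\theta}$, and its variance is at most $1/\lambda(M_0)\le s^2/(2\theta m)$. Chebyshev's inequality gives the first claim.

For the second, every unit linear functional has variance at most $s^2/(2\theta m)$ on each manifold. Use (2) as before, with $\varepsilon=1/(2\theta m)$. ∎

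**Proof of Proposition 4.4.** Put $\alpha=\log(8j)/(2s^2)$. Since the Gaussian kernel is positive definite, there are unit vectors $\Phi(x)$, $x\in S$, with $\langle\Phi(x),\Phi(x')\rangle=e^{-\alpha\|x-x'\|^2}$. They satisfy $\|\Phi(x)-\Phi(x')\|^2\le2\alpha\|x-x'\|^2$.

Expand $\Phi$ in the eigenvectors of $L_S$. The sum of the first $j$ terms takes values in a subspace $E$ of dimension at most $j$. The remainder has mean squared norm at most
$$
\alpha\,\mathcal E(S)/\lambda_{j+1}(S)=\alpha s^2/\theta_j(S).
$$
Call $x$ *good* if $\operatorname{dist}(\Phi(x),E)^2\le1/2$. By Markov's inequality, all but a fraction $\log(8j)/\theta_j(S)$ of $S$ is good.

Let $A$ be a nonempty set of good points, and let $\Sigma$ be the average of $\Phi(x)\Phi(x)^\top$ over $A$. Writing $P_E$ for the projection onto $E$,
$$
\frac1{|A|^2}\sum_{x,x'\in A}e^{-2\alpha\|x-x'\|^2}=\|\Sigma\|_F^2\ge\frac{(\operatorname{tr}P_E\Sigma)^2}{j}\ge\frac1{4j}.
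$$
A pair at distance at least $s$ has summand at most $1/(8j)$. So at least a fraction $1/(8j)$ of the pairs are at distance less than $s$. Some open ball of radius $s$ centered in $A$ therefore covers that fraction of $A$.

Apply this repeatedly to the good points not yet covered. After $\lceil8j\log(1/\delta)\rceil$ rounds, at most a fraction $\delta$ of them remains. None of the balls meets $T$. ∎

## Appendix B. Proof of Theorem 4.1(2)

### B.1 Preliminaries

We use two published facts.

**Cubic graphs.** For every $\eta>0$, every $g$ and all large even $N$, there is a $3$-regular graph on $N$ vertices with girth at least $g$ and second adjacency eigenvalue at most $2\sqrt2+\eta$. Indeed, a random cubic graph has the eigenvalue property with probability tending to $1$ (Friedman, 2008). It has the girth property with probability bounded away from $0$ (Bollobás, 1980).

**Rademacher averages.** Let $\mathcal H$ have VC dimension $V\ge1$. For any points $z_1,\dots,z_k$ and independent uniform signs $\epsilon_i$,
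$$
\mathbb E\sup_{h\in\mathcal H}\Bigl|\sum_i\epsilon_ih(z_i)\Bigr|\le C_0\sqrt{Vk}, \tag{3}
$$
where $C_0$ is absolute (Vershynin, 2018, Section 8.3).

Let $R\ge2$ be an integer, and let $G$ be a cubic graph on $N$ vertices with girth at least $10R$. For each vertex $v$, define $a_v\in\mathbb R^N$ by
$$
a_v(u)=Z^{-1/2}\,2^{-\operatorname{dist}(u,v)/2}\,\mathbf 1[\operatorname{dist}(u,v)\le R],
\qquad Z=1+\tfrac32R .
$$
Counting vertices in the cubic tree gives $\|a_v\|=1$. It also shows that $\langle a_u,a_v\rangle$ equals
$$
\rho=\frac{\sqrt2R}{Z}\quad\text{at distance }1,
\qquad
\rho'=\frac{5R-3}{4Z}\quad\text{at distance }2 .
$$
As $R\to\infty$, we have $\rho^2\to8/9$ and $\rho'\to5/6$. We always take $R$ large enough that $\rho'<\rho^2$. Put $\omega=\arccos\rho<\pi/2$ and $c=Z^{-1/2}2^{-R/2}$.

Let $G_K$ be obtained by dividing each edge of $G$ into $K$ edges. It has $N(3K-1)/2$ vertices and average degree $6K/(3K-1)$. For each edge $uv$ of $G$, place the vertices of $G_K$ on that edge at equal spacing along the shorter great-circle arc from $a_u$ to $a_v$. Denote the position of a vertex $p$ by $y_p$. Adjacent vertices are then at distance $r$, where
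$$
r^2=2-2\cos(\omega/K).
$$

**Lemma B.1.** *Let $p,p'$ be distinct non-adjacent vertices of $G_K$, lying on edges $e,e'$ of $G$. If $e$ and $e'$ have a common vertex, then $\langle y_p,y_{p'}\rangle\le\cos^2(\omega/K)$. Otherwise $\|y_p-y_{p'}\|\ge c/2$.*

*Proof.* If both points lie on one arc, their inner product is at most $\cos(2\omega/K)\le\cos^2(\omega/K)$.

Suppose next that they lie on two different arcs leaving $a_v$, at angles $\phi,\phi'\in[\omega/K,\omega]$ from $a_v$. The unit tangents of these arcs at $a_v$ have inner product $(\rho'-\rho^2)/(1-\rho^2)<0$. Hence $\langle y_p,y_{p'}\rangle\le\cos\phi\cos\phi'\le\cos^2(\omega/K)$.

Finally, let $e=uv$ and $e'$ be disjoint. The unit vector $y_p$ is a nonnegative combination of $a_u$ and $a_v$. One of its coefficients, say that of $a_u$, is at least $1/2$. We find a vertex $z$ at distance $R$ from $u$ and at distance more than $R$ from both ends of $e'$.

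If $\operatorname{dist}(u,e')>2R$, any vertex at distance $R$ from $u$ will do. Otherwise, walk $R$ steps from $u$ without backtracking, starting along an edge that is not on the shortest path to $e'$. The endpoint $z$ is joined to each end of $e'$ by a non-backtracking path of length between $R+1$ and $3R+1$. By the girth assumption, these are shortest paths.

In both cases $y_p(z)\ge c/2$ and $y_{p'}(z)=0$. ∎

**Lemma B.2.** *Suppose that the random walk on $G$ has second eigenvalue at most $\cos\omega_0$, where $0<\omega_0<\pi$. Then the unnormalized Laplacian of $G_K$ has second eigenvalue at least $\gamma_0=2-2\cos(\omega_0/K)$.*

*Proof.* Let $f$ be an eigenfunction of the random walk on $G_K$ with eigenvalue $\cos\phi$, where $0<\phi<\pi/K$. Solving the recurrence along the edge $uv$, its value $i$ steps from $u$ is
$$
\frac{f(u)\sin((K-i)\phi)+f(v)\sin(i\phi)}{\sin(K\phi)} .
$$
In particular, $f$ does not vanish identically on the vertices of $G$. The eigenvalue equation at $u$ then says that the average of $f$ over the three neighbors of $u$ in $G$ equals $\cos(K\phi)f(u)$. Thus $K\phi\ge\omega_0$.

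Since $G_K$ is connected, its random walk has gap at least $1-\cos(\omega_0/K)$. All its degrees are at least $2$, so every function $f$ satisfies
$$
\sum_{pp'\in E(G_K)}(f(p)-f(p'))^2\ge\frac{\gamma_0}2\min_t\sum_p\deg(p)(f(p)-t)^2\ge\gamma_0\min_t\sum_p(f(p)-t)^2. \qquad ∎
$$

### B.2 Proof of the theorem

**Parameters.** Let $\omega_*=\arccos(2\sqrt2/3)$. Since $\omega\to\omega_*$ as $R\to\infty$, we can choose $0<\omega_0<\omega_*$ and $R$ with $\omega_0^2/\omega^2>\theta$. Since $\gamma_0/r^2\to\omega_0^2/\omega^2$ as $K\to\infty$, we can then choose $K$ and $\zeta>0$ with
$$
r\le\min\Bigl(\varepsilon,\frac c4\Bigr),\qquad
\zeta\le\min\Bigl(\frac\varepsilon2,\frac{c^2}{16}\Bigr),\qquad
(1-\zeta)\,\frac{\gamma_0}{r^2}\,\frac{3K-1}{3K}>\theta. \tag{4}
$$
These constants depend only on $\theta$ and $\varepsilon$. For large even $N$, take a cubic graph $G$ of girth at least $10R$ that satisfies the hypothesis of Lemma B.2. Put $n=N(3K-1)$.

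**Construction.** Color the vertices of $G$ greedily with $Q=3\cdot2^{2R+2}$ colors, so that distinct vertices within distance $2R+2$ have different colors. Give each color its own block of $d_0=\lceil6\zeta^{-2}\log N\rceil$ coordinates. The total dimension is $d=Qd_0=O(\log n)$.

For each vertex $u$ and each $b\in\{0,1\}$, independently choose $g_u^b$ uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$, placed in the block of the color of $u$. For each vertex $p$ of $G_K$, define
$$
x_p^b=\sum_uy_p(u)\,g_u^b,\qquad S=\{x_p^0\}_p,\qquad T=\{x_p^1\}_p .
$$

All points on arcs through a vertex $v$ are supported within distance $R+1$ of $v$. There the colors are distinct, so for fixed $b$ the vectors $g_u^b$ are orthonormal. Inner products among such points are therefore preserved exactly. In particular, all $x_p^b$ are unit vectors, and every edge of $G_K$ has length exactly $r$ in both copies.

Let $\mathcal A$ be the event that $|\langle g_u^b,g_{u'}^{b'}\rangle|\le\zeta$ whenever $(u,b)\ne(u',b')$. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal A)\ge1-4/N$. The support of each $y_p$ contains at most one vertex of each color. On $\mathcal A$, the Cauchy–Schwarz inequality over colors therefore gives
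$$
\bigl|\langle x_p^b,x_{p'}^{b'}\rangle-\mathbf 1[b=b']\,\langle y_p,y_{p'}\rangle\bigr|\le\zeta. \tag{5}
$$
We show that (a) and (b) hold on $\mathcal A$.

**Property (a).** By (5), $s^2\ge2-2\zeta\ge1$. Each cluster is connected by steps of length $r\le\varepsilon$.

Consider two points of one cluster that are not adjacent in $G_K$. In the first case of Lemma B.1, their squared distance is at least $2-2\cos^2(\omega/K)=r^2(2-r^2/2)$. In the second case it is at least $c^2/4-2\zeta\ge2r^2$, by (4) and (5). Thus every pair of data points other than an edge of a copy of $G_K$ has squared distance at least $\frac32r^2$.

Take $\sigma^2=r^2/(40\log n)$, and scale the Gaussian affinity so that these edges have weight $1$. All other weights are then at most $n^{-10}$. Adding nonnegative weights cannot decrease Laplacian eigenvalues, so for each cluster $A$,
$$
\lambda_2(A)\ge\gamma_0,\qquad \mathcal E(A)\le\frac{6K}{3K-1}\,r^2+2n^{-9}.
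$$
By (4), $\theta(A)\ge\theta$ for large $n$.

There is a constant $Q'=Q'(R,K)$ such that the support of each $y_p$ meets at most $Q'$ supports, including its own. By (5), the second-moment matrix $\Sigma$ of either cluster satisfies
$$
\|\Sigma\|_{\rm op}^2\le\|\Sigma\|_F^2=\frac4{n^2}\sum_{p,p'}\langle x_p^b,x_{p'}^b\rangle^2\le\zeta^2+\frac{2Q'}n .
$$
For large $n$ this gives $\|\Sigma\|_{\rm op}\le2\zeta\le\varepsilon s^2$, so the data set is $\varepsilon$-spread.

**Property (b).** All degrees are at most $3+n^{-9}$. Write $L=(L_S\oplus L_T)+E$, where $E$ is the Laplacian of the affinities between the clusters. Then $0\preceq E\preceq n^{-9}I$, so $\lambda_3(L)\ge\gamma_0$.

The unit vector $\chi=(\mathbf 1_T-\mathbf 1_S)/\sqrt n$ is orthogonal to $\mathbf 1$ and satisfies $\chi^\top L\chi\le n^{-9}$. Hence $\lambda_2(L)\le n^{-9}$, and the component of $\chi$ orthogonal to $v_2$ has squared norm at most $n^{-9}/\gamma_0$. For a suitable sign of $v_2$,
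$$
\|v_2-\chi\|^2\le2n^{-9}/\gamma_0<1/n .
$$
So $v_2$ and $\chi$ have the same sign in every coordinate.

**Property (c).** Here we do not condition on $\mathcal A$. Partition the vertices of $G_K$ greedily into $Q'$ classes, so that within a class the vectors $y_p$ have pairwise disjoint supports.

For a class $I$, the pairs $(x_p^0,x_p^1)$, $p\in I$, are independent. The two members of each pair are independent and identically distributed. Swapping the members of any set of pairs therefore preserves the joint law. Inserting random signs and applying (3),
$$
\mathbb E\sup_{h\in\mathcal H}\Bigl|\sum_{p\in I}\bigl(h(x_p^1)-h(x_p^0)\bigr)\Bigr|\le2C_0\sqrt{V|I|}.
$$
The error of $h$ equals $\frac12-\frac1n\sum_p\bigl(h(x_p^1)-h(x_p^0)\bigr)$. Summing over the classes and using Cauchy–Schwarz,
$$
\mathbb E\sup_{h\in\mathcal H}\bigl|\operatorname{err}(h)-\tfrac12\bigr|\le2C_0\sqrt{Q'V/n}.
$$
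By Markov's inequality, with probability at least $1/2$ the supremum is at most twice this bound. For large $N$ that event intersects $\mathcal A$, and any outcome in the intersection satisfies (a), (b) and (c). ∎

## Appendix C. Proof of Theorem 4.3(2)

### C.1 Preliminaries

Asymptotic notation refers to $m\to\infty$ with $\theta$ fixed. Let $B$ be the unit ball of $\mathbb R^m$, and recall that $\operatorname{vol}(\sqrt mB)\le(2\pi e)^{m/2}$. We use the following published facts.

**Random lattices** (Siegel, 1945; Rogers, 1955). Let $\Gamma$ be a Haar-random lattice of covolume $D$ in $\mathbb R^m$, where $m\ge3$. For bounded, compactly supported Borel $\varphi$, the sum $\sum_{\xi\in\Gamma\setminus0}\varphi(\xi)$ has mean $D^{-1}\int\varphi$ and variance at most $C_1D^{-1}\int\varphi^2$, with $C_1$ absolute. The mean formula holds for all integrable $\varphi$. The dual lattice $\Gamma^*$ is also Haar-random.

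**Transference** (Banaszczyk, 1993). The length of a shortest nonzero vector of $\Gamma$, times the covering radius of $\Gamma^*$, is at most $m/2$.

**Reach** (Federer, 1959, Theorem 4.18). A closed submanifold $M$ has reach at least $\tau$ if $\operatorname{dist}(y-x,T_xM)\le\|y-x\|^2/(2\tau)$ for all $x,y\in M$.

**Bernstein's inequality.** A real trigonometric polynomial $F$ whose frequency vectors have norm at most $\kappa$ satisfies $\sup\|\nabla F\|\le\kappa\sup|F|$.

Fix $\beta>0$ with $\theta<\beta^2<\theta^{4/5}$. Then fix $\eta\in(0,1/4]$ with $\beta^2/(1+200\eta)>\theta$. Put $N=\beta^{-m}/4$.

Given a lattice $\Gamma$, let $\Lambda=2\pi\Gamma^*$ and $\mathbb T=\mathbb R^m/\Lambda$. The characters of $\mathbb T$ are the functions $e^{i\langle\xi,u\rangle}$ with $\xi\in\Gamma$. For $u\in\mathbb T$, let $|u|$ be the norm of its shortest representative.

**Lemma C.1.** *For large $m$ there are a lattice $\Gamma$ and a symmetric probability distribution $p$ on $\Gamma\cap mB$ with the following properties.*

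1. *Every nonzero vector of $\Gamma$ has norm at least $\beta\sqrt m$.*
2. *$\max_\xi p(\xi)\le2/N$.*
3. *The matrix $g=\mathbb E_p\,\xi\xi^\top$ satisfies $\frac12I\preceq g\preceq(1+200\eta)I$. Moreover $\mathbb E_p\langle\xi,v\rangle^4\le A$ for all unit $v$, where $A$ is absolute.*
4. *Uniformly on $\mathbb T$, the kernel $k(u)=\mathbb E_p\cos\langle\xi,u\rangle$ satisfies*
$$
1-k(u)\ge\eta\bigl(1-e^{-50|u|^2}\bigr)-o(1).
$$

*Proof.* **The lattice.** Take a random lattice of covolume $D=4\operatorname{vol}(\beta\sqrt mB)$, so that $ND=\operatorname{vol}(\sqrt mB)$. By the mean formula, property 1 fails with probability at most $1/4$.

Let $\Omega$ be the set of nonzero lattice points in $\sqrt mB$. Apply the variance bound to each monomial of degree at most $4$, restricted to $\sqrt mB$. There are polynomially many monomials, and each variance is $O(m^4N)$. With probability $1-o(1)$, all these sums are within $N^{2/3}$ of their means.

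On that event $|\Omega|=(1+o(1))N$. Also, the moments of the uniform distribution on $\Omega$ up to order $4$ are exponentially close to those of the uniform distribution on $\sqrt mB$. Hence, uniformly over unit vectors $v$,
$$
\mathbb E_\Omega\langle\xi,v\rangle^2=1+o(1),\qquad \mathbb E_\Omega\langle\xi,v\rangle^4\le4. \tag{6}
$$

The lattice $\Lambda$ has covolume $(2\pi)^m/D$, so
$$
\mathbb E\sum_{z\in\Lambda\setminus0}e^{-25\|z\|^2/2}=\Bigl(\frac{2\pi}{25}\Bigr)^{m/2}\frac D{(2\pi)^m}\le4\Bigl(\frac e{25}\Bigr)^{m/2}.
$$
With probability $1-o(1)$, this sum is at most $2^{-m}$. Fix a lattice with all these properties.

**The discrete Gaussian.** Let $q$ be the distribution on $\Gamma$ proportional to $e^{-\|\xi\|^2/200}$. Poisson summation gives
$$
\sum_{\xi\in\Gamma}e^{-\|\xi\|^2/200}e^{i\langle\xi,u\rangle}=\frac{(200\pi)^{m/2}}D\,H(u),
\qquad H(u)=\sum_{z\in\Lambda}e^{-50\|u+z\|^2}.
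$$
Since $H(0)\ge1$, the largest atom of $q$ is $q(0)\le D(200\pi)^{-m/2}\le1/N$.

If $u$ is a shortest representative, then $\|z\|\le2\|u+z\|$ for every $z\in\Lambda$. Consequently,
$$
\mathbb E_q\cos\langle\xi,u\rangle=H(u)/H(0)\le e^{-50|u|^2}+2^{-m}.
$$

Poisson summation also shows that a shifted Gaussian sum over $\Gamma$ is largest at shift zero. Completing the square gives $\mathbb E_qe^{\langle t,\xi\rangle}\le e^{50\|t\|^2}$. So for unit $v$ we have $\mathbb E_q\langle\xi,v\rangle^2\le100$, and $\mathbb E_q\langle\xi,v\rangle^4$ is bounded by an absolute constant.

In particular, $q(\|\xi\|>m)\le100/m$. Let $q'$ be $q$ conditioned on $mB$. This conditioning changes the characteristic function by $o(1)$, and increases atoms and even moments by at most a factor $1+o(1)$.

**The mixture.** Take $p=(1-\eta)\operatorname{Unif}(\Omega)+\eta q'$. Properties 2–4 follow from (6) and the estimates for $q$. ∎

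Define the feature map
$$
\psi(u)=\Bigl(\sqrt{p(\xi)}\cos\langle\xi,u\rangle,\ \sqrt{p(\xi)}\sin\langle\xi,u\rangle\Bigr)_{\xi}.
$$
It satisfies $\|\psi(u)\|=1$ and $\langle\psi(u),\psi(u')\rangle=k(u-u')$. For unit vectors $v,w$, we have $\|\partial_v\psi\|^2=v^\top gv$ and $\|\partial_v\partial_w\psi\|^2\le A$.

Let $U_0,U_1$ be independent matrices with $d=m^4$ rows and independent $\mathcal N(0,1/d)$ entries. Put
$$
f_b=U_b\psi:\mathbb T\to\mathbb R^d,\qquad \zeta=m^{-5/4},\qquad A'=2\sqrt{A+1}.
$$

**Lemma C.2.** *With probability $1-o(1)$, the following hold for all $b\in\{0,1\}$, all $u,u'\in\mathbb T$ and all unit $v,w$:*
$$
\bigl|\|f_b(u)\|^2-1\bigr|\le\zeta,\qquad
\bigl|\|f_0(u)-f_1(u')\|^2-2\bigr|\le\zeta, \tag{7}
$$
$$
\bigl|\|f_b(u)-f_b(u')\|^2-2\bigl(1-k(u-u')\bigr)\bigr|\le\zeta, \tag{8}
$$
$$
\bigl|\|\partial_vf_b(u)\|^2-v^\top gv\bigr|\le\zeta,\qquad
\|\partial_v\partial_wf_b(u)\|\le A'. \tag{9}
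$$

*Proof.* First restrict $v,w$ to a $\frac14$-net of the unit sphere with at most $9^m$ elements. Each squared norm in the statement has the form $\|U\varphi(u,u')\|^2$, where $U=[U_0\ U_1]$ and $\|\varphi\|$ is bounded by an absolute constant. Let $F=\|U\varphi\|^2-\|\varphi\|^2$. At any fixed point, the chi-squared tail bound gives
$$
\mathbb P(|F|>\zeta/4)\le2e^{-c_1d\zeta^2}=2e^{-c_1m^{3/2}},
$$
with $c_1>0$ absolute.

By transference, $\mathbb T$ is the image of a Euclidean ball of radius $\pi\sqrt m/\beta$. So $\mathbb T^2$ has a $\frac1{4m}$-net of size $e^{O(m\log m)}$. With probability $1-o(1)$, all the functions $F$ are at most $\zeta/4$ in absolute value on that net.

Each $F$ is a trigonometric polynomial on $\mathbb T^2$ with frequencies of norm at most $2m$. Bernstein's inequality gives $\sup|F|\le\zeta/4+\frac12\sup|F|$, so $\sup|F|\le\zeta/2$.

Finally, passing from a $\frac14$-net to all unit vectors increases the supremum of a quadratic form, or the norm of a bilinear map, by at most a factor $2$. ∎

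**Lemma C.3.** *Let $b_1,\dots,b_n$ be independent fair bits, and let $u_1,\dots,u_n$ be independent uniform points of $\mathbb T$. Consider the law of the labeled sample $(b_i,f_{b_i}(u_i))_{i\le n}$, averaged over $U_0,U_1$. It is within total variation distance $2n\sqrt{2d/N}$ of the law in which the points are independent $\mathcal N(0,I/d)$ vectors, independent of the labels.*

*Proof.* Condition on all $b_i$ and $u_i$. The $d$ coordinates of the sample are then independent $\mathcal N(0,J/d)$ vectors in $\mathbb R^n$, where $J_{ij}=\mathbf 1[b_i=b_j]\,k(u_i-u_j)$.

Suppose $\|J-I\|_F\le1/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the relative entropy with respect to the case $J=I$ is at most $\frac d2\|J-I\|_F^2$. By Pinsker's inequality, the total variation distance is at most $2\sqrt d\,\|J-I\|_F$. This last bound is trivially true when $\|J-I\|_F>1/2$.

For $i\ne j$, Parseval's identity gives $\mathbb E\,k(u_i-u_j)^2=\sum_\xi p(\xi)^2\le2/N$. Hence $\mathbb E\|J-I\|_F\le n\sqrt{2/N}$. ∎

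### C.2 Proof of the theorem

Let $M_b=f_b(\mathbb T)$. We first show that (a) and (b) hold on the event of Lemma C.2. By (7), both sets lie in the ball of radius $2$.

**Property (b).** By (9) and $g\succeq I/2$, the metric induced by $f_b$ is within a factor $1\pm2\zeta$ of the flat metric $g$. For large $m$ we have $2\zeta\le1/m$, and $\|\partial_vf_b\|\ge1/2$ for all unit $v$.

Let $x=f_b(u)$, $y=f_b(u')$ and $\ell=|u-u'|$. Put $\ell_0=1/(2A')$.

If $\ell\le\ell_0$, Taylor's formula and (9) show that $y-x$ is within $A'\ell^2/2$ of a tangent vector at $x$ of length at least $\ell/2$. Thus $\|y-x\|\ge\ell/4$, and the distance from $y-x$ to the tangent space is at most $8A'\|y-x\|^2$.

If $\ell>\ell_0$, then (8) and Lemma C.1(4) give $\|y-x\|\ge c_2$ for large $m$, where $c_2^2=\eta(1-e^{-50\ell_0^2})$. The distance to the tangent space is then at most $\|y-x\|\le\|y-x\|^2/c_2$.

So $f_b$ is an injective immersion of a compact manifold, and hence an embedding. By Federer's criterion, $M_b$ has reach at least
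$$
\tau=\min\bigl(1/(16A'),\ c_2/2\bigr),
$$
which depends only on $\theta$.

**Property (a).** The first nonzero eigenvalue of the flat torus $(\mathbb T,g)$ is
$$
\min_{\xi\in\Gamma\setminus0}\xi^\top g^{-1}\xi\ge\frac{\beta^2m}{1+200\eta}.
$$
The ratio of the induced volume form to that of $g$ lies between $(1-2\zeta)^{m/2}$ and $(1+2\zeta)^{m/2}$. It is therefore $1+o(1)$ uniformly. Comparing Rayleigh quotients gives
$$
\lambda(M_b)\ge(1-o(1))\,\frac{\beta^2m}{1+200\eta}.
$$
By (7), $s^2\ge2-\zeta$. By the choice of $\eta$, it follows that $\theta(M_b)\ge\theta$ for large $m$.

**Property (c).** Let $\nu_b$ be the image under $f_b$ of the uniform measure on $\mathbb T$. On the event of Lemma C.2, the volume estimate above shows that $\nu_b$ is within $o(1)$ in total variation of the uniform measure on $M_b$. It therefore suffices to show that, with probability $1-o(1)$, every $h\in\mathcal H$ has error within $\delta/2$ of $1/2$ with respect to $\nu_0,\nu_1$.

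Take $n=\lfloor\sqrt N/m^3\rfloor$, so that the bound in Lemma C.3 is $O(1/m)$. Since $\beta^{1/2}<\theta^{1/5}$, the VC dimension $V\le\theta^{-m/5}$ satisfies $V\log n=o(n)$.

Let $\mathcal B$ be the event that some $h\in\mathcal H$ has empirical error more than $\delta/4$ away from $1/2$ on the labeled sample. When the labels are independent of the points, Sauer's lemma and Hoeffding's inequality give
$$
\mathbb P(\mathcal B)\le2(n+1)^Ve^{-n\delta^2/8}=o(1).
$$
By Lemma C.3, $\mathcal B$ also has probability $o(1)$ for the sample drawn from $\nu_0,\nu_1$.

Now condition on any $U_0,U_1$ for which some $h\in\mathcal H$ has error more than $\delta/2$ away from $1/2$. Hoeffding's inequality for that single $h$ shows that $\mathcal B$ has conditional probability at least $1-2e^{-n\delta^2/8}$. Such pairs $U_0,U_1$ therefore have probability $o(1)$.

Any other pair that satisfies the conclusions of Lemma C.2 gives tori with properties (a), (b) and (c). ∎
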